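# Between Chance and Deterministic Nodes: The Limits of Identifying Independence

Claude

*Autonomous unpublished manuscript*

*D*-separation identifies, in linear time, all consequences of an enhanced basis. Such a basis has one statement per variable, asserting that, given its parents, the variable is independent either of its other predecessors or of all other variables. This article examines bases whose statements may stop anywhere between these two extremes. If the variables named in each statement form an ancestral set, the graphoid axioms remain complete and a linear time criterion still exists. Without that condition, implication is undecidable, both for distributions over finite domains and for finite relations. This is so even when only parentless variables have intermediate statements and the query is the marginal independence of two variables. Hence these bases admit no effective complete axiomatization and no computable bound on the domains of a counterexample.

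## 1. INTRODUCTION

A Bayesian network is assembled from local judgments. An expert orders the variables and names, for each one, parents that make its remaining predecessors irrelevant to it. Much of the value of such a list is that its consequences can be found before any number is assessed.

Geiger, Verma, and Pearl [3] showed that this remains true when some judgments are *global*, meaning that the parents make every other variable irrelevant. For these *enhanced bases* they proved four things:

- The consequences are exactly those displayed by *D*-separation.
- They can be identified in linear time.
- They can be derived from the graphoid axioms.
- Every other statement has a counterexample over bivalued variables.

An expert's knowledge often lies between the two permitted forms. A message is independent of its ciphertext, though not of the decrypted text. The assignment in a blinded trial is independent of the appearance of the pill, though not of the outcome. Each of these judgments extends a variable's statement to *some* of its successors. We call a list of such statements an *intermediate basis*. It still has one ordering, one statement per variable, and the parents as the only conditioning set.

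Two questions arise: (1) for which intermediate bases do the results of [3] survive, and (2) can some stronger criterion handle all of them?

We answer the first question with a sufficient condition. If the variables named in each statement are closed under taking parents, then *D*-separation in a dag of twice the size is sound and complete. The answer to the second question is negative and is our main result. No algorithm decides whether an intermediate basis implies that its first variable is independent of its last.

Implication is known to be undecidable for arbitrary lists, both for relations (Herrmann [4]) and for distributions (Li [6]; Kühne and Yashfe [5]). Li [7] sharpened the latter result to the union of two Bayesian networks. These proofs use variables that determine one another, or a second network, and an intermediate basis supplies neither. Our reduction uses only a circuit with unspecified gates, in which each input is hidden from one set of wires. Drton et al. [2] study a network with one added statement in the Gaussian case, where algebraic methods apply.

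Section 2 defines intermediate bases. Section 3 treats the ancestral case. Section 4 constructs a circuit from a question about finite groups, and Section 5 proves that the construction is correct.

## 2. INTERMEDIATE BASES

We use the notation of [3]. A triplet $(X,Z,Y)$ of disjoint subsets of $U$ asserts that $X$ is independent of $Y$ given $Z$. The class $\mathcal M_{\mathcal P}$ consists of distributions, with conditional independence. The class $\mathcal M_{\mathcal R}$ consists of relations, where the triplet asserts that values of $X$ and of $Y$ that occur with the same value of $Z$ also occur together with it. **All domains are finite.**

Both classes satisfy the graphoid axioms: symmetry, decomposition, weak union, and contraction. The support of a distribution is a relation that inherits its independencies.

**Definition.** Let $\alpha_1,\dots,\alpha_n$ be an ordering of $U$, and let $U(\alpha)$ be the set of predecessors of $\alpha$. An *intermediate basis* has one triplet $(\alpha,\pi(\alpha),W(\alpha))$ for each $\alpha$, where $\pi(\alpha)\subseteq U(\alpha)$ and

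$$U(\alpha)-\pi(\alpha)\ \subseteq\ W(\alpha)\ \subseteq\ U-\pi(\alpha)-\{\alpha\}.$$

It generates the dag in which $\pi(\alpha)$ are the parents of $\alpha$. The *scope* of $\alpha$ is $V(\alpha)=\{\alpha\}\cup\pi(\alpha)\cup W(\alpha)$.

A statement is *recursive* if the left inclusion is an equality, and *global* if the right one is. In an *enhanced basis*, every node is either a *chance* node, with a recursive statement, or a *deterministic* node, with a global one.

**Definition** [3, Lemma 4]. A node is *determined* by $Z$ if it is in $Z$, or if it is deterministic and all its parents are determined by $Z$. A trail is *active* if each head-to-head node is or has a descendant in $Z$, and no other node on it is determined by $Z$. The set $Z$ *D-separates* $X$ from $Y$ if no active trail joins them.

**Theorem 1** [3, Theorems 7, 8, 10 and Corollary 12]. For an enhanced basis and a triplet, the following are equivalent: the triplet is a *D*-separation; it is derivable by the graphoid axioms; it is a consequence wrt $\mathcal M_{\mathcal P}$; it is a consequence wrt $\mathcal M_{\mathcal R}$.

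## 3. SOUNDNESS AND COMPLETENESS FOR ANCESTRAL BASES

**Definition.** An intermediate basis is *ancestral* if every scope contains the parents of all its members. A link $\alpha\to\beta$ is *inner* if $\beta\in V(\alpha)$, and *outer* otherwise.

Enhanced bases are ancestral, as is every basis whose scopes are initial segments of the ordering. The next definition lets a node act as a deterministic node along its inner links and as a chance node along its outer links.

**Definition.** Let $D=(U,E)$ be the dag of an ancestral basis. The dag $D^+$ has a deterministic node $\alpha^\circ$ and a parentless chance node $\alpha'$ for each $\alpha\in U$. It has a link $\alpha^\circ\to\beta^\circ$ for each link $\alpha\to\beta$, and a link $\alpha'\to\beta^\circ$ for each outer link $\alpha\to\beta$. For $X\subseteq U$, let $X^+=\{\alpha^\circ,\alpha':\alpha\in X\}$.

**Theorem 2 (soundness and completeness).** For an ancestral basis $L$, the following are equivalent.

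(a) $Z^+$ *D*-separates $X^+$ from $Y^+$ in $D^+$.

(b) $(X,Z,Y)$ is derivable from $L$ by the graphoid axioms.

(c) $(X,Z,Y)$ is a consequence of $L$ wrt $\mathcal M_{\mathcal P}$.

(d) $(X,Z,Y)$ is a consequence of $L$ wrt $\mathcal M_{\mathcal R}$.

*Proof.* Assume (a). Define $\pi^*(\beta)$ recursively, by replacing in $\pi(\beta)$ each parent $\alpha\notin Z$ whose link to $\beta$ is inner with the set $\pi^*(\alpha)$. Say that a set $B$ of proper ancestors of $\beta$ *screens* $\beta$ if $(\beta,B,V(\beta)-B-\{\beta\})$ is derivable. We show by induction that $\pi^*(\beta)$ screens $\beta$.

Start from $B=\pi(\beta)$ and make the replacements in increasing order of $\alpha$. At the turn of $\alpha$, the set $B_1=B\cup\pi^*(\alpha)$ screens $\beta$ by weak union. The scope $V(\alpha)$ contains $\beta$ and is ancestral, so it contains $B_1$. Since $\pi^*(\alpha)$ screens $\alpha$, decomposition and weak union give $(\alpha,B_1-\{\alpha\},\beta)$. By symmetry and contraction, $B_1-\{\alpha\}$ screens $\beta$. The last set obtained in this way is $\pi^*(\beta)$.

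By decomposition, the recursive statements of the dag $D^*$ with parent sets $\pi^*$ are derivable. By Theorem 1, it suffices to show that $D^*$, with all its nodes taken as chance nodes, has no active trail between $X$ and $Y$.

Suppose it has one. Every link $\gamma\to\beta$ on this trail has $\gamma\notin Z$. Such a link stands for a directed path in $D$ whose first link is outer and whose interior avoids $Z$. Substitute these paths for the links. Then replace each tail-to-tail node $\gamma$, including an endpoint that delivers an arrow, by $\gamma'$, and replace every other node $\gamma$ by $\gamma^\circ$.

The result is a walk in $D^+$ whose head-to-head nodes are or have descendants in $Z^+$. Each of its other nodes is reached from a chance node by a directed path avoiding $Z^+$, so it is not determined. Removing the portion between two occurrences of a node preserves both properties:

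- If the merged occurrence is not head-to-head, then one of the original two was not.
- If it is head-to-head, then following the old walk from the first occurrence leads along arrows to a head-to-head node, by acyclicity.

We thus obtain an active trail in $D^+$, contradicting (a). This proves (b), which implies (c) and (d).

Now suppose that (a) fails. Theorem 1 gives a distribution, and a relation, that satisfy all *D*-separations of $D^+$ and violate $(X^+,Z^+,Y^+)$. Let the variable $\alpha$ be the pair $(\alpha^\circ,\alpha')$. It remains to check that $L$ holds, that is, that $\pi(\alpha)^+$ *D*-separates $\{\alpha\}^+$ from $W(\alpha)^+$.

No active trail starts at $\alpha^\circ$, because it is determined. A trail from $\alpha'$ first enters some $\beta^\circ$ with $\beta\notin V(\alpha)$. Since the scope is ancestral, no descendant of $\beta^\circ$ lies in $V(\alpha)^+$. The trail therefore meets a blocked head-to-head node before it can reach $W(\alpha)^+$. ■

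Once the inner links are marked, (a) can be tested in time $O(|U|+|E|)$ by the algorithms of [3, 10].

For example, let $\alpha_2$ have the parent $\alpha_1$ and the children $\alpha_3,\alpha_4,\alpha_5$. Let all statements be recursive except $(\alpha_2,\alpha_1,\alpha_3)$. Then $(\alpha_3,\alpha_1,\alpha_4)$ follows and $(\alpha_4,\alpha_1,\alpha_5)$ does not. Neither a chance node nor a deterministic node at $\alpha_2$ gives this pair of answers.

## 4. CIRCUITS WITH HIDDEN INPUTS

The simplest nonancestral statement describes a one-time pad. A bit $a$ is independent of $x=a+k$, and the scope $\{a,x\}$ omits the parent $k$. Here a change of $a$ does affect $x$, but a change of $k$ can offset it. We will use such offsetting changes as the generators of a group.

**Definition.** A *circuit* is a dag whose parentless nodes, the *inputs*, are ordered. Its other nodes are *gates*. Each input $\iota$ comes with a set $S(\iota)$ of later inputs and gates. A *probabilistic* (or *relational*) *model* of the circuit is a distribution (or relation) in which

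1. each gate is a function of its parents, and
2. each input $\iota$ is independent of the earlier inputs and $S(\iota)$, taken jointly.

In either kind of model, all combinations of input values occur.

A global statement does not force a variable to be a function of its parents, since the variable may carry private noise. The next lemma closes this gap. Its use of a conditional distribution as a variable resembles the use of sufficient statistics in [7].

**Lemma 3.** From a circuit with an input $a$ and a gate $b$, one can compute an intermediate basis $L$ and a variable $\hat b$ with the following properties. Every variable that has parents has a global statement. The triplet $(a,\emptyset,\hat b)$ is a consequence of $L$ wrt $\mathcal M_{\mathcal P}$ (respectively, $\mathcal M_{\mathcal R}$) iff $a$ and $b$ are independent in every probabilistic (respectively, relational) model of the circuit.

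*Proof.* List the inputs first, with condition 2 as their statements. Then list two variables $\gamma,\hat\gamma$ for each gate $\gamma$, in topological order, with global statements. The only parent of $\hat\gamma$ is $\gamma$. The parents of $\gamma$ are those it has in the circuit, with each gate $\delta$ replaced by $\hat\delta$. Any model of the circuit satisfies $L$ when we put $\hat\gamma=\gamma$. This proves one direction.

Conversely, let $P$ satisfy $L$, and let $R$ be the set of inputs. By decomposition, $P$ satisfies the enhanced basis in which the inputs are chance nodes. There $R$ determines every node. By Theorem 1, each $\alpha\notin R$ is independent of all other variables given $R$. The same holds given $\pi(\alpha)$, so

$$P(\alpha=\cdot\mid R)=P(\alpha=\cdot\mid\pi(\alpha))\quad\text{almost surely.}$$

Define the finite-valued random variable $\gamma^*=P(\hat\gamma=\cdot\mid R)$. We claim that the inputs and the variables $\gamma^*$ form a model of the circuit.

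By the displayed equality, $\gamma^*$ is a function of $\gamma$, so condition 2 is inherited. Given $R$, the parents $\hat\delta$ of $\gamma$ are independent, with distributions $\delta^*$. Applying the fixed tables $P(\gamma\mid\pi(\gamma))$ and $P(\hat\gamma\mid\gamma)$ computes $\gamma^*$ from these $\delta^*$ and the input parents of $\gamma$. This is condition 1.

If $a$ is independent of $b^*$, then $P(\hat b=\cdot\mid a)=E[b^*\mid a]$ does not depend on $a$, as required.

For relations, repeat the argument with sets of possible values in place of conditional distributions, and unions in place of averages. ■

Our source of undecidability is a theorem of Slofstra. An *operator solution* of a system of linear equations over $\mathbb F_2$ assigns to each unknown $j$ a unitary matrix $A_j$, all of one finite size, with $A_j^2=I$. For each equation $\sum_{j\in J}\xi_j=c$, the matrices $A_j$ with $j\in J$ must commute and have product $(-1)^cI$.

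**Theorem 4** [11]. No algorithm decides whether a linear system over $\mathbb F_2$ has an operator solution.

Slofstra states this for perfect finite-dimensional strategies of linear system games. Their equivalence with operator solutions is due to Cleve and Mittal [1].

**Definition.** A *block system* is a finite set $\Lambda$ of *letters*, three of which are named $s,t,w$, together with a family of nonempty proper subsets of $\Lambda$ called *blocks*. A *realization* in a group assigns an element $g_y$ to each letter $y$, so that the elements of each block commute and have product $1$.

**Lemma 5.** From a linear system one can compute a block system with the following properties.

(i) In every realization, $g_y^2=1$ for all $y$.

(ii) If there is no operator solution, then $g_w=1$ in every realization in a finite group.

(iii) If there is an operator solution, then some realization in a finite group has $g_s=g_w$, with $g_w$ and $g_t$ generating a dihedral group of order 8.

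*Proof.* Take the letters $s,t,w$, and letters $j,\bar j$ for each unknown. Form the blocks $\{j,\bar j,w\}$. For each nontrivial equation, form the block of its unknowns, adding $w$ if the right side is $1$. Finally, for every letter $y$ so far, add letters $y',y''$ and blocks $\{y,y'\},\{y,y''\},\{y',y''\}$. These last blocks say exactly that $g_y=g_{y'}=g_{y''}$ and $g_y^2=1$, which gives (i).

For (ii), suppose that $g_w\ne1$ in a realization in a finite group. In the regular representation, the $(-1)$-eigenspace of $g_w$ is nonzero. Each $g_j$ commutes with $g_w$ and so preserves this space. The restrictions form an operator solution.

For (iii), put $g_j=A_j$, $g_{\bar j}=-A_j$, and $g_w=-I$. Finitely generated matrix groups are residually finite [8], so we may pass to a finite quotient $Q$ in which $g_w\ne1$. Embed $Q$ as the first factor of $(Q\times Q)\rtimes\mathbb Z_2$. Let $g_t$ be the involution exchanging the factors, and put $g_s=g_w$. Then $g_wg_t$ has order 4. ■

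We now build a circuit from the block system. Write $T=\{s,t,w\}$. For $Y\subseteq\Lambda$, a subscript $Y$ selects the coordinates in $Y$, and a subscript $-Y$ selects the others.

**Construction.** The inputs, in order, are a *clock* $a$, a *key* $k_y$ for each letter $y$, and two *registers* $r,r'$.

1. For each letter $y$, the gate $x_y$ has parents $a$ and $k_y$. We write $x$ for the set of these gates.

2. For $y\notin Y$, a *probe of type $(Y,y)$ attached to a node $q$* consists of two gates:
   - a gate $u$ with parents $q,x$, which is placed in $S(k_z)$ for every $z\in Y$;
   - a gate $m$ with parents $u,k_Y,x_{-Y}$, which is placed in $S(k_y)$.

   A *closed* probe has a third gate $\bar u$ with parents $m,k_Y,x_{-Y}$, which is placed in the same sets as $u$.

3. The *left line* starts at $r$ and passes through gates $p_y$, one per letter. The parents of each are the preceding node of the line and $x$. The line then passes through the gates $u,m,\bar u$ of one closed probe of type $(Y,y)$ for each block $Y$ and each letter $y\notin Y$. Each of these probes is attached to the last node of the line so far.

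4. The *right line* starts at $r'$ and passes in the same way through gates $p'_y$. It has no probes. The gate $v$ has as parents $x$ and the last nodes of both lines. The gates $p_y,p'_y,v$ are placed in $S(k_y)$, for every $y$.

5. Three more probes lie off the lines:
   - $(u_1,m_1)$, of type $(\{s,w\},t)$, attached to $r$;
   - $(u_2,m_2)$, of type $(\{s,t\},w)$, attached to $r'$;
   - $(u_3,m_3)$, of type $(\{t,w\},s)$, attached to $r'$.

   The last gate $b$ has parents $m_1,m_2,m_3,v,k_T$.

6. Each $S(k_y)$ also contains all later keys. Finally, $S(a)=x$ and $S(r)=S(r')=\{b\}$.

The parts play the following roles. Offsetting a change of $k_y$ moves the registers, and $v$ makes this move a permutation of one fixed set. The clock selects a change of $k_y$ that is common to all probes. The closed probes impose the block relations on the permutations, up to central elements. The last three probes can reveal $a$ only if the permutations for $w$ and $t$ fail to commute.

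## 5. UNDECIDABILITY OF IMPLICATION

We first turn a realization into a counterexample.

**Lemma 6.** If the block system has a realization as in Lemma 5(iii), then the circuit has a probabilistic model in which $a$ is a fair bit and $b=a$.

*Proof.* Let $\Gamma$ be the finite group. Bits are added modulo 2. Choose the inputs independently and uniformly: $a$ and the keys are bits, $r=\rho\in\Gamma$, and $r'=(\sigma,\varepsilon)\in\Gamma\times\{0,1\}$. Put $x_y=k_y+a$, so that $a$ is independent of $x$.

Let $\theta_y$ be the map on input values that flips $k_y$ and multiplies $\rho$ and $\sigma$ on the left by $g_y$. The map $\theta_w$ also adds $x_s+x_t$ to $\varepsilon$. Each $\theta_y$ is a bijection that fixes $a$ and the other keys. The condition on $k_y$ will therefore hold if $\theta_y$ preserves every gate in $S(k_y)$.

*The lines.* Define

$$p_y=g_y^{x_y}\rho,\qquad p'_y=g_y^{x_y}\sigma,\qquad v=\rho^{-1}\sigma,$$

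and, in a closed probe of type $(Y,y)$,

$$u=\bar u=\Big(\prod_{z\in Y}g_z^{x_z}\Big)\rho,\qquad m=g_y^{x_y}\rho .$$

These gates have the required invariances. The $g_z$ with $z\in Y$ commute, square to $1$, and have product $1$, so

$$\prod_{z\in Y}g_z^{x_z}=\prod_{z\in Y}g_z^{k_z}.$$

Hence $u$ and $m$ determine each other given $k_Y$ and $x_y$. Given $x$, each node of the left line determines $\rho$, and each node of the right line determines $\sigma$. Thus all these gates are functions of their parents.

*The last three probes.* Let $\Delta=\langle g_w,g_t\rangle$, and let $c=(g_wg_t)^2$ be its central involution. Fix a representative of each right coset of $\Delta$. Write uniquely $\rho=c^hg_w^ig_t^j\rho_0$, where $h,i,j$ are bits and $\rho_0$ is a representative. Left multiplication by $g_w=g_s$ flips $i$. Left multiplication by $g_t$ flips $j$ and adds $i$ to $h$. Put

$$\lambda=g_w^{\,i+x_s+x_w}\,g_t^{\,j+x_t}\rho_0,\qquad \eta=h+(i+x_s+x_w)x_t .$$

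Then $\theta_s$ and $\theta_w$ preserve $\lambda$ and $\eta$. The map $\theta_t$ preserves $\lambda$ and adds $x_s+x_w$ to $\eta$. Define $\lambda',\eta'$ from $\sigma$ in the same way. We have

$$v=\lambda^{-1}c^{\,\eta+\eta'}\lambda', \tag{1}$$

because this holds when $x_T=0$, and both sides are preserved by $\theta_s,\theta_t,\theta_w$.

Let $\mu(x)=x_sx_t+x_sx_w+x_tx_w$ be the majority of the three bits. Define

$$\begin{aligned}
u_1&=(\lambda,\ \eta), & m_1&=\big(\lambda,\ \eta+x_t(k_s+k_w)\big),\\
u_2&=\varepsilon, & m_2&=\varepsilon+x_w(k_s+k_t),\\
u_3&=\big(\lambda',\ \eta'+\varepsilon+\mu(x)\big), & m_3&=\big(\lambda',\ \eta'+\varepsilon+\mu(x)+x_s(k_t+k_w)\big).
\end{aligned}$$

Each is a function of its parents. Note that $k_y+k_z=x_y+x_z$, and that flipping one argument of $\mu$ adds the sum of the other two. It follows that

- $u_1$ is preserved by $\theta_s,\theta_w$, and $m_1$ by $\theta_t$;
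- $u_2$ is preserved by $\theta_s,\theta_t$, and $m_2$ by $\theta_w$;
- $u_3$ is preserved by $\theta_t,\theta_w$, and $m_3$ by $\theta_s$.

*The output.* The three bits in $m_1,m_2,m_3$ add up to $\eta+\eta'+\mu(x)$. By Eq. (1), the parents of $b$ determine $\eta+\eta'$, and hence $\mu(x)$. Since $\mu(x)=\mu(k)+a$, they determine $a$. Put $b=a$. The conditions on $r$ and $r'$ then hold because the inputs are independent. ■

For the converse, we extract a group from an arbitrary model. No gate is assumed to preserve any information. The second register is what allows the offsetting moves to be composed, a device akin to Mihailova's use of a diagonal subgroup in a direct product [9].

**Lemma 7.** Suppose that $g_y^2=1$ for all $y$ in every realization, and that $g_w=1$ in every realization in a finite group. Then, in every relational model of the circuit, $b$ is a function of $(k_T,x_{-T})$.

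*Proof.* The proof has five steps.

*Step 1: Removing arguments.* We use the following fact. If $\varphi$ is a function of $(A,B)$, and $A$ is independent of $(B,\varphi)$, then $\varphi$ is a function of $B$. Indeed, two values of $\varphi$ that occur with one value of $B$ would also occur with one value of $(A,B)$.

Consider a closed probe of type $(Y,y)$. Each $k_z$ with $z\in Y$ is independent of $(a,k_{-\{z\}},u,\bar u)$. Changing these keys one at a time shows that $k_Y$ is independent of $(a,k_{-Y},u,\bar u)$, and hence of $(x_{-Y},u,\bar u)$. Since $\bar u$ is a function of $(u,k_Y,x_{-Y})$, it is a function of $(u,x_{-Y})$.

By induction along the lines, every gate $p_y$, $p'_y$, $u$, or $\bar u$ is a function of $x$ and its own register. This includes $u_1,u_2,u_3$. Also, $v$ is a function of $(x,r,r')$.

It follows that $b$ is a function of $(a,k_T,x_{-T},r,r')$. The conditions on the registers make $(r,r')$ independent of $(a,k,b)$. Therefore

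$$b=F(a,k_T,x_{-T}) \tag{2}$$

for some function $F$. We must show that $F$ ignores its first argument.

*Step 2: A grid of states.* Fix values $a_0,a_1$ of the clock, and a value $\kappa_y(0)$ of each key. Write $x_y=f_y(a,k_y)$. Since $a$ is independent of $x_y$, the functions $f_y(a_0,\cdot)$ and $f_y(a_1,\cdot)$ have the same range. We can therefore extend $\kappa_y(0)$ in both directions to a sequence satisfying

$$f_y\big(a_1,\kappa_y(i-1)\big)=f_y\big(a_0,\kappa_y(i)\big)\qquad(i\in\mathbb Z).$$

For $e\in\{0,1\}$ and $n\in\mathbb Z^\Lambda$, the *state* $(e,n)$ is the assignment $a=a_e$, $k_y=\kappa_y(n_y-e)$. We call $e$ its *phase* and $n$ its *position*. The value of $x$ depends only on the position. By Step 1, for given register values, the gates $p_y,p'_y,u,\bar u,v$ do not depend on the phase.

Let $1_Y$ be the indicator vector of $Y$. The states $(0,n)$ and $(1,n+1_Y)$ agree on $k_Y$ and on $x_{-Y}$. Hence every probe of type $(Y,y)$ satisfies

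$$u(n,\rho)=u(n+1_Y,\tilde\rho)\ \Longrightarrow\ m(0,n,\rho)=m(1,n+1_Y,\tilde\rho), \tag{3}$$

where $\rho,\tilde\rho$ are values of its register.

The states $(e,n)$ and $(e,n+1_y)$ differ at most in $k_y$. By the condition on $k_y$, the gates in $S(k_y)$ have the same joint range in both states as the registers vary.

Call the gates of the left line, together with $u_1,m_1$, the *left gates*. They do not depend on $r'$. So for each value $\rho$ of $r$ there is a value $\tilde\rho$ such that every left gate in $S(k_y)$ has the same value at $(e,n,\rho)$ and at $(e,n+1_y,\tilde\rho)$. We call the passage from $(n,\rho)$ to $(n+1_y,\tilde\rho)$ a *$y$-step in phase $e$*. It preserves

- the gate $p_y$;
- the gate $u$ of each left probe whose set $Y$ contains $y$;
- the gate $m$, evaluated in phase $e$, of each left probe of type $(Y,y)$.

Steps of $r'$ are defined in the same way, using the right line and $u_2,m_2,u_3,m_3$. When no phase is mentioned, either may be used.

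*Step 3: Permutations.* Suppose that $p_y(n,\rho)=p_y(n+1_y,\tilde\rho)$ and $p'_y(n,\sigma)=p'_y(n+1_y,\tilde\sigma)$. Then

$$v(n,\rho,\sigma)=v(n+1_y,\tilde\rho,\tilde\sigma). \tag{4}$$

Indeed, $(p_y,p'_y,v)$ has the same range at both positions, and in a fixed state $v$ is a function of $(p_y,p'_y)$.

Call $\rho_1,\rho_2$ *equivalent at $n$* if $v(n,\rho_1,\sigma)=v(n,\rho_2,\sigma)$ for all $\sigma$. Let $\Omega$ be the set of pairs $(n,[\rho])$, where $[\rho]$ is an equivalence class at $n$. Define

$$\tau_y(n,[\rho])=(n+1_y,[\tilde\rho])\quad\text{whenever}\quad p_y(n,\rho)=p_y(n+1_y,\tilde\rho).$$

Since the ranges agree, every $\rho$ and every $\tilde\rho$ belongs to such a matched pair. The same holds for $\sigma$ and $\tilde\sigma$ with respect to $p'_y$. So by Eq. (4), for two matched pairs, $\rho_1,\rho_2$ are equivalent at $n$ iff $\tilde\rho_1,\tilde\rho_2$ are equivalent at $n+1_y$. Thus $\tau_y$ is a well-defined permutation of $\Omega$. Every $y$-step of $r$, in either phase, acts on classes as $\tau_y$.

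*Step 4: Relations.* Every directed path from $r$ to $v$ passes through every gate of the left line. Consequently, two values of $r$ that give one such gate the same value in the same state are equivalent.

Consider the closed probe of type $(Y,y)$, and let $z,z'\in Y$. A $z$-step and a $z'$-step, taken in either order, preserve $u$ and end at the same position. Hence $\tau_z$ and $\tau_{z'}$ commute. Put $\tau_Y=\prod_{z\in Y}\tau_z$.

Starting from $(n,\rho)$, compare two routes:

- one step for each letter of $Y$, followed by a $y$-step in phase 1;
- a $y$-step in phase 0, followed by one step for each letter of $Y$.

Both end at the position $n+1_Y+1_y$. By Eq. (3), on both routes the final value of $m$ in phase 1 equals $m(0,n,\rho)$. Hence $\tau_y\tau_Y=\tau_Y\tau_y$.

Thus each $\tau_Y$ lies in the center of the group $G$ generated by all the $\tau_y$. The quotient of $G$ by its center carries a realization, so each $\tau_y^2$ is central.

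Let $N$ be the central subgroup generated by these squares. Its element $\prod_y\tau_y^{2d_y}$ shifts positions by $2d$. Every orbit of $N$ therefore contains a point with position in $\{0,1\}^\Lambda$, so there are finitely many orbits. Also, no orbit contains two points with the same position.

The group $G$ acts on these orbits through a finite group $\bar G$. The quotient of $\bar G$ by its center carries a realization, so by hypothesis the image of $\tau_w$ is central in $\bar G$. For each $\omega\in\Omega$, the points $\tau_w\tau_t\omega$ and $\tau_t\tau_w\omega$ therefore lie in one orbit of $N$. They have the same position, and so

$$\tau_w\tau_t=\tau_t\tau_w. \tag{5}$$

*Step 5: Changing the clock.* Start in the state $(0,0)$ with any register values $\rho,\sigma$.

- Move $\rho$ by an $s$-step, a $w$-step, and then a $t$-step in phase 1. Call the result $\tilde\rho$.
- Move $\sigma$ by an $s$-step in phase 0, a $t$-step, and then a $w$-step in phase 1. Call the result $\tilde\sigma$.

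We claim that each parent of $b$ has the same value at $(0,0,\rho,\sigma)$ and at $(1,1_T,\tilde\rho,\tilde\sigma)$.

The keys $k_T$ agree by the definition of states. The first two steps of $\rho$ preserve $u_1$, so Eq. (3) carries the value of $m_1$ into phase 1, where the last step preserves it. The same argument applies to $m_2$ along the steps of $\sigma$. The first step of $\sigma$ preserves $m_3$ in phase 0, and its last two steps preserve $u_3$, so Eq. (3) gives the claim for $m_3$.

For $v$, let $\rho^*$ be obtained from $\rho$ by steps in the order $s,t,w$, the order used for $\sigma$. Three applications of Eq. (4) give

$$v(1_T,\rho^*,\tilde\sigma)=v(0,\rho,\sigma).$$

By Eq. (5), $\rho^*$ and $\tilde\rho$ are equivalent at $1_T$. This proves the claim.

Thus $b$ takes the same value in both assignments. They agree on $(k_T,x_{-T})$, and their clocks are $a_0$ and $a_1$. Since $a_0$, $a_1$, and $\kappa(0)$ were arbitrary, the function $F$ of Eq. (2) ignores its first argument. ■

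**Theorem 8 (undecidability).** No algorithm decides, given an intermediate basis $L$ over $\alpha_1,\dots,\alpha_n$, whether $(\alpha_1,\emptyset,\alpha_n)$ holds in every distribution over finite domains that satisfies $L$. The same is true for finite relations. Both claims hold even if every variable that has parents has a global statement.

*Proof.* Given a linear system, form the block system of Lemma 5, its circuit, and the basis of Lemma 3. The first variable of this basis is $a$ and the last is $\hat b$.

If the system has an operator solution, Lemma 6 gives a probabilistic model in which $a$ and $b$ are dependent. Its support is a relational model in which they are also dependent.

If the system has no operator solution, Lemma 7 applies to every relational model, and to the support of every probabilistic model. So $b$ is a function of $(k_T,x_{-T})$. Given $a$, the tuples $k_T$ and $x_{-T}$ are independent, because they depend on disjoint sets of keys. Each of them is also independent of $a$. Hence $(k_T,x_{-T})$ is independent of $a$, and so is $b$.

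By Lemma 3, in either class, $(a,\emptyset,\hat b)$ is a consequence of the basis iff the system has no operator solution. Theorem 4 completes the proof. ■

Theorem 8 excludes any computable analogue of *D*-separation for intermediate bases. The other two guarantees of [3] fail as well.

**Corollary 9.** The following hold for intermediate bases, wrt each of $\mathcal M_{\mathcal P}$ and $\mathcal M_{\mathcal R}$.

(a) No sound proof system with recursively enumerable proofs derives all consequences. In particular, the graphoid axioms are incomplete.

(b) There is no computable function $f$ such that every invalid implication over $n$ variables has a counterexample with at most $f(n)$ values per variable.

*Proof.* For fixed domain sizes, the existence of a counterexample is decidable: by exhaustive search for relations, and by the decision procedure for real closed fields for distributions. A bound as in (b) would therefore decide implication. Moreover, the invalid implications are recursively enumerable, so a proof system as in (a) would also decide it. Both contradict Theorem 8. ■

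We close with the limits of these results. The number of intermediate statements in our reduction grows with the linear system, and we have not determined whether a fixed number suffices. Theorem 8 makes no claim about infinite domains, strictly positive distributions, or the correlational models of [3]. Nor do we claim that the ancestral bases form the largest decidable class.
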